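\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage{hyperref}

\tcbset{rounded corners, colback=white, boxrule=1.2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\Mp}{\mathtt{M}_{\mathsf{prop}}}
\newcommand{\Alg}{\mathsf{RandomBranch}}

\title{A Counting Proof of the Optimal Bound for\\ Randomized Proper Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chase and Mehalel \cite{CM26} showed that every class of Littlestone dimension $d$ has a randomized proper online learner that makes $O(d\log T)$ expected mistakes in $T$ rounds, and that some classes require this many. Their upper bound combines a minimax theorem for infinite games, $\varepsilon$-nets and the Hedge algorithm. We give a short counting proof that needs none of these tools. It yields the explicit bound $\log_2\sum_{i\le d}\binom{T}{i}$. We also streamline their lower bound, and find that the worst-case rate is $\Theta(d\log(T/d))$ whenever $d\ge2$ and $T\ge 2d$.
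\end{abstract}

\section{Introduction}

In Littlestone's model of online learning \cite{Lit88}, a learner faces a sequence of examples $(x_1,y_1),\dots,(x_T,y_T)$ labeled by an unknown member of a known class $\cH\subset\{0,1\}^{\cX}$. Before each example arrives the learner commits to a classifier, and it pays $1$ if that classifier errs. When all classifiers are allowed, the optimal deterministic mistake bound is $\min\{\LD(\cH),T\}$, where $\LD(\cH)$ is the Littlestone dimension.

A \emph{proper} learner may use only members of $\cH$. Without randomness this restriction can be fatal: for the singletons over $\mathbb N$, an adversary can force a mistake in every round. One therefore lets the learner draw its classifier from a distribution over $\cH$. We write $\Mp(\cH,T)$ for the optimal worst-case expected number of mistakes of such a learner.

The agnostic regret bounds of \cite{RST15,HLM21} give $\Mp(\cH,T)=\tilde O(\sqrt{\LD(\cH)T})$. Daskalakis and Golowich \cite{DG22} lowered this to $O(\LD(\cH)\log^6T)$, and Chase and Mehalel \cite{CM26} identified $\LD(\cH)\log T$ as the worst-case order of growth. The purpose of this paper is to prove their theorem from the definitions.

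\subsection{Results}

Write $\binom{n}{\le d}:=\sum_{i=0}^d\binom ni$.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $\cX$ be any domain, and let $\cH\subset\{0,1\}^{\cX}$ be a nonempty class of finite Littlestone dimension. For every $T\ge1$,
\[
\Mp(\cH,T)\le\log_2\binom{T}{\le\LD(\cH)}\le\LD(\cH)\log_2(T+1).
\]
Conversely, for every integer $d\ge1$ there is a class $\cH_d$ with $\LD(\cH_d)\le d+1$ such that, for every $T>d$,
\[
\Mp(\cH_d,T)\ge\frac d8\ln\frac Td .
\]
\end{theorem}
\end{tcolorbox}

This contains both halves of \cite[Theorem 1.1]{CM26}. For $T\ge2$ the upper bound is $O(\LD(\cH)\log T)$. If also $T\ge d^2$, then $T/d\ge\sqrt T>1$, so the lower bound is at least $\frac d{16}\ln T\ge\frac1{32}\LD(\cH_d)\ln T$.

Shorter horizons are covered too. Since $\binom{T}{\le d}\le(eT/d)^d$ for $T\ge d\ge1$, the worst case over classes of dimension at most $d$ is $\Theta(d\log(T/d))$ for all $d\ge2$ and $T\ge2d$, as witnessed by $\cH_{d-1}$. Table~\ref{tab:bounds} lists the bounds. The two halves of the theorem are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

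\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Bound & Scope & Source\\
\midrule
$\tilde O(\sqrt{dT})$ & all classes of dimension $d$ & \cite{RST15,HLM21}\\
$O(d\log^6T)$ & all classes of dimension $d$ & \cite{DG22}\\
$O(d\log T)$ & all classes of dimension $d$ & \cite{CM26}\\
$\le\log_2\binom{T}{\le d}$ & all classes of dimension $d$ & Theorem~\ref{thm:upper}\\
\midrule
$\Omega(d\log T)$ & a class of dimension $O(d)$, all $T\ge d^2$ & \cite{CM26}\\
$\ge\frac d8\ln(T/d)$ & a class of dimension at most $d+1$, all $T>d$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Upper and lower bounds on $\Mp(\cH,T)$.}
\label{tab:bounds}
\end{table}

\subsection{Comparison with earlier work}

The only earlier proof of the $O(\LD(\cH)\log T)$ bound that we know of is that of \cite{CM26}. It tries to approximate Littlestone's Standard Optimal Algorithm by a mixture of concepts. When no such mixture exists, it uses the minimax theorem for infinite Littlestone games \cite{HLM21} and the $\varepsilon$-net theorem \cite{HW87} to cover the version space by subclasses of smaller dimension. The resulting tree of version spaces is aggregated by running Hedge \cite{FS97} on $T^{3\LD(\cH)}$ experts. Our learner keeps a single version space and plays the uniform distribution on a finite subset of it. Its analysis is one counting inequality, and the proof invokes no outside theorem.

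Several ingredients are borrowed. For finite classes, guessing a random consistent concept was analyzed by Maass \cite{Maa91}. Our potential is the \emph{tree shattering coefficient} of Zhang and Chaudhuri \cite{ZC16}, which Bhaskar \cite{Bha21} calls the \emph{thicket shatter function}. Its Sauer--Shelah bound, Lemma~\ref{lem:sauer}, is known (see \cite{Bha21}, and \cite{BPS09,RST10} for earlier forms), and we reprove it for completeness. Binomial potentials indexed by the time remaining are familiar from improper learning, for example in \cite{RSS12}. What we believe to be new is Lemma~\ref{lem:step}: a set of concepts that attains this potential is itself a good proper prediction.

The idea of the lower bound belongs to \cite{CM26}. We modify their class so that it needs no block indicators, and we replace the three cases of their adversary by one averaging step.

\section{Proof sketches}

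\subsection{Upper bound}

Suppose that the version space $V$ is finite and the learner guesses uniformly from it. A loss of $\ell$ then eliminates an $\ell$-fraction of $V$, so the total loss is at most $\ln|\cH|$. For infinite classes we need a substitute for $|V|$.

When $n$ rounds remain after the current one, we use the size $\rho_n(V)$ of a largest set $W\subset V$ whose members can be told apart by $n$ adaptive label queries. The learner guesses uniformly from $W$. The next example splits $V$ into a correct part and an incorrect part. If the loss is $\ell$, the incorrect part contains an $\ell$-fraction of $W$, so its $\rho_n$ is at least $\ell$ times that of the correct part. One more query distinguishes the two parts, and hence
\[
\rho_{n+1}(V)\ \ge\ \rho_n(\text{correct part})+\rho_n(\text{incorrect part})\ \ge\ (1+\ell)\,\rho_n(\text{correct part}).
\]
Thus each round divides the potential by at least $1+\ell\ge2^\ell$. The potential starts at $\rho_T(\cH)\le(T+1)^{\LD(\cH)}$ and ends at $1$.

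\subsection{Lower bound}

Consider a block of $n$ points on which every concept has at least $d$ zeros. The adversary presents points of the block with label $1$, which is legal as long as $d$ points are never shown. When $m>d$ points are still unseen, averaging gives either a point that costs the learner at least $d/(2n)$ and was already seen, or an unseen point that costs at least $d/(2n)+d/(2m)$. If this goes on for all $T$ rounds, the loss is at least $dT/(2n)$. Otherwise $m$ falls from $n$ to $d$, and the loss is at least a harmonic sum of order $d\ln(n/d)$. For $n\approx\sqrt{dT}$ both quantities are $\Omega(d\ln(T/d))$. Including a block of every size gives one class for all horizons.

\section{Basic preliminaries}

\subsection{Concept classes and the Littlestone dimension}

Fix a nonempty set $\cX$. A \emph{concept} is a map $h:\cX\to\{0,1\}$, and a \emph{class} is a set of concepts. For a class $V$, put $V_{x\to y}:=\{h\in V:h(x)=y\}$.

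A \emph{tree} of depth $n\ge0$ is a perfect binary tree with $2^n$ leaves, whose internal vertices carry points of $\cX$ (repetitions are allowed). A \emph{branch} is a root-to-leaf path. Each concept $h$ \emph{realizes} exactly one branch, found by turning left at a vertex carrying $x$ if $h(x)=0$ and right if $h(x)=1$. A class \emph{shatters} a tree if its members realize all the branches. The \emph{Littlestone dimension} $\LD(V)$ is the supremum of the depths of trees shattered by $V$, with $\LD(\emptyset):=-1$.

\subsection{Online learning}

A sequence $(x_1,y_1),\dots,(x_T,y_T)$ is \emph{realizable} by $\cH$ if some $h\in\cH$ has $h(x_t)=y_t$ for every $t$. A \emph{randomized proper learner} maps the examples preceding round $t$ to a finitely supported distribution $P_t$ over $\cH$. Its loss in that round is
\[
\ell_t:=\Pr_{h\sim P_t}[h(x_t)\ne y_t].
\]
We define $\Mp(\cH,T):=\inf\sup\sum_{t=1}^T\ell_t$, where the infimum is over such learners and the supremum is over realizable sequences of length $T$. Since $P_t$ is determined by the preceding examples, a hard sequence for a fixed learner may be built one round at a time, with knowledge of $P_t$.

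\section{The upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
If $\cH$ is nonempty and $\LD(\cH)=d<\infty$, then $\Mp(\cH,T)\le\log_2\binom{T}{\le d}\le d\log_2(T+1)$ for every $T\ge1$.
\end{theorem}

\subsection{Preliminaries for the proof}

Call a set of concepts \emph{$n$-separated} if its members realize pairwise distinct branches of some tree of depth $n$. Such a set has at most $2^n$ members, and all its subsets are $n$-separated. Define
\[
\rho_n(V):=\max\{|W|: W\subset V\text{ is $n$-separated}\}.
\]
This is monotone in $V$. For nonempty $V$ we have $\rho_n(V)\ge1$ and $\rho_0(V)=1$.

By choosing one concept for each realized branch, we see that $\rho_n(V)$ is also the largest number of branches that $V$ realizes in a tree of depth $n$. A tree of depth $n+1$ consists of a root $x$ and two freely chosen trees of depth $n$. The concepts in $V_{x\to0}$ enter the left one, and those in $V_{x\to1}$ enter the right one. Therefore
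\begin{equation}\label{eq:rec}
\rho_{n+1}(V)=\max_{x\in\cX}\bigl(\rho_n(V_{x\to0})+\rho_n(V_{x\to1})\bigr).
\end{equation}

\begin{lemma}[Sauer--Shelah for trees; see \cite{Bha21}]\label{lem:sauer}
If $\LD(V)\le d$, then $\rho_n(V)\le\binom{n}{\le d}$ for every $n\ge0$.
\end{lemma}

\begin{proof}
We use induction on $n$. The claim is clear if $n=0$ or $V=\emptyset$ (for $d=-1$ the sum is empty). For the inductive step, let $V\ne\emptyset$ and $x\in\cX$. Both $V_{x\to0}$ and $V_{x\to1}$ have dimension at most $d$. They cannot both have dimension $d$, since $V$ would then shatter a tree of depth $d+1$ with root $x$. So \eqref{eq:rec} gives $\rho_{n+1}(V)\le\binom{n}{\le d}+\binom{n}{\le d-1}=\binom{n+1}{\le d}$.
\end{proof}

\subsection{Proof of the upper bound}

The learner is the following.

\begin{tcolorbox}
\begin{center}$\Alg$\end{center}
\textbf{Initialize:} $V_1:=\cH$.\\
\textbf{for $t=1,\dots,T$:}
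\begin{enumerate}
\item Let $P_t$ be uniform on a $(T-t)$-separated subset of $V_t$ of maximum size.
\item Observe $(x_t,y_t)$ and set $V_{t+1}:=(V_t)_{x_t\to y_t}$.
\end{enumerate}
\end{tcolorbox}

Ties are broken by any fixed rule. On a realizable sequence every $V_t$ is nonempty, so $P_t$ is a finitely supported distribution over $\cH$.

\begin{lemma}\label{lem:step}
Let $V\ne\emptyset$, and let $W$ be an $n$-separated subset of $V$ of maximum size. Let $(x,y)$ be any example, and let $\ell$ be the fraction of $h\in W$ with $h(x)\ne y$. Then
\[
(1+\ell)\,\rho_n(V_{x\to y})\le\rho_{n+1}(V).
\]
\end{lemma}

\begin{proof}
The members of $W$ that err on $(x,y)$ form an $n$-separated subset of $V_{x\to1-y}$. Hence
\[
\rho_n(V_{x\to1-y})\ \ge\ \ell\,|W|\ =\ \ell\,\rho_n(V)\ \ge\ \ell\,\rho_n(V_{x\to y}).
\]
Add $\rho_n(V_{x\to y})$ to both sides and apply \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
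Run $\Alg$ on a realizable sequence. By convexity, $2^\ell\le1+\ell$ for $\ell\in[0,1]$. Applying Lemma~\ref{lem:step} in each round with $n=T-t$, and then Lemma~\ref{lem:sauer}, we get
\[
2^{\sum_t\ell_t}\le\prod_{t=1}^T(1+\ell_t)\le\prod_{t=1}^T\frac{\rho_{T-t+1}(V_t)}{\rho_{T-t}(V_{t+1})}=\frac{\rho_T(\cH)}{\rho_0(V_{T+1})}=\rho_T(\cH)\le\binom{T}{\le d}\le(T+1)^d.
\]
Taking logarithms finishes the proof.
\end{proof}

As in \cite{CM26}, the learner need not know $T$. It can restart with the successive horizons $2^{2^k}$ for $k=0,1,\dots$. Phase $k$ costs $O(d2^k)$, and a phase $k\ge1$ begins only if $2^k<2\log_2T$. The total is therefore still $O(d\log T)$ for $T\ge2$.

\section{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every integer $d\ge1$ there is a class $\cH_d$ with $\LD(\cH_d)\le d+1$ such that $\Mp(\cH_d,T)\ge\frac d8\ln(T/d)$ for every $T>d$.
\end{theorem}

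Let the domain be a disjoint union of blocks $B_n$ with $|B_n|=n$, one for each $n>d$. Let $\cH_d$ consist of the indicator functions of all sets
\[
B_n\setminus A,\qquad n>d,\quad A\subset B_n,\quad |A|=d.
\]
Every concept has at least $d$ zeros in every block: it has $d$ in its own block and vanishes on all the others.

\begin{observation}
$\LD(\cH_d)\le d+1$.
\end{observation}

\begin{proof}
Consider the improper learner that predicts $0$ until its first mistake, which reveals the block of the target. From then on it predicts $1$ exactly on those points of that block that it has not seen labeled $0$. Each further mistake reveals a new point of $A$, so it errs at most $d+1$ times. If a tree of depth $d+2$ were shattered, then descending it while contradicting every prediction would force $d+2$ mistakes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a randomized proper learner and a horizon $T>d$. Put $r:=\sqrt{T/d}>1$ and $n:=\lceil dr\rceil$, so that $d<dr\le n\le2dr$. All examples will be points of $B_n$ with label $1$. Let $U_t$ be the set of points of $B_n$ not presented before round $t$.

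Suppose that $|U_t|>d$. We claim that some $x\in B_n$ satisfies
\begin{equation}\label{eq:avg}
\Pr_{h\sim P_t}[h(x)=0]\ \ge\ \frac d{2n}+\frac d{2|U_t|}\,1[x\in U_t].
\end{equation}
Indeed, summed over $x\in B_n$, the left side is at least $d$ and the right side is exactly $d$. The adversary presents $(x,1)$ for such an $x$, so $\ell_t$ equals the left side of \eqref{eq:avg}. Once $|U_t|=d$, the adversary repeats its previous example until the game ends. Thus $|U_{T+1}|\ge d$, and the sequence is realized by the indicator of $B_n\setminus A$ for any $d$-element set $A\subset U_{T+1}$.

If $|U_{T+1}|>d$, then \eqref{eq:avg} was used in all $T$ rounds. Its first term gives
\[
\sum_{t=1}^T\ell_t\ge\frac{dT}{2n}\ge\frac{d\cdot dr^2}{4dr}=\frac d4\,r\ge\frac d4\ln r.
\]
If $|U_{T+1}|=d$, then for each $m=n,n-1,\dots,d+1$ there was a round with $|U_t|=m$ and $x_t\in U_t$. The second term of \eqref{eq:avg} gives
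\[
\sum_{t=1}^T\ell_t\ge\sum_{m=d+1}^n\frac d{2m}\ge\frac d4\sum_{m=d}^{n-1}\frac1m\ge\frac d4\ln\frac nd\ge\frac d4\ln r.
\]
In both cases the total loss is at least $\frac d4\ln r=\frac d8\ln(T/d)$.
\end{proof}

\end{document}
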